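\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\BB}{\mathbb{B}_H^o}
\newcommand{\bD}{\mathbf{D}_a}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\DR}{\Delta^{\mathcal{R}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf Two-sided Berry--Esseen bounds for homogeneous normalized random measures with independent increments}
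\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homogeneous normalized random measures with independent increments (hNRMIs) are approximately Gaussian when their concentration parameter $a$ is large. For a fixed family of disjoint sets, Zhang, Feng and Hu bounded the error by $O(a^{-1/2})$ under a third moment condition on the L\'evy intensity. In this paper we determine the error up to absolute constant factors. The result holds for every intensity with a finite second moment, every $a>0$, and every family of $n\ge3$ disjoint sets with arbitrary positive masses, both for distribution functions and for rectangles. It gives a necessary and sufficient condition for the central limit theorem on growing partitions, and it shows that the third moment condition is necessary for the rate $a^{-1/2}$. As an illustration, for the Dirichlet and normalized generalized gamma processes the error has order $\min\{1,\max_k(\log(k+1))^{3/2}/\sqrt{ap_{(k)}}\}$, where $p_{(k)}$ is the $k$th smallest mass. We characterize the intensities for which this formula holds, and we find the critical number of sets for intensities with power tails.
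\end{abstract}

\section{Introduction}

Normalized random measures with independent increments \citep{RLP} are the random probability measures obtained by dividing a completely random measure by its total mass. Their homogeneous subclass contains many standard priors of Bayesian nonparametrics, among them the Dirichlet process \citep{Ferguson}, the normalized inverse Gaussian process \citep{LMP05} and the normalized generalized gamma process \citep{LMP07}. An hNRMI $P$ is specified by a mean measure $H$, a measure $\rho$ governing the jump sizes, and a concentration parameter $a$.

As $a\to\infty$, the prior concentrates at $H$. Gaussian limits for its fluctuations were obtained by \citet{AZ} in the inverse Gaussian case, by \citet{AA} in the Dirichlet case, and by \citet{HZ} for stick-breaking priors. The closest work to ours is \citet{ZFH}, which treats general hNRMIs. For fixed disjoint sets $A_1,\dots,A_n$, their Theorem 6 states that $(P(A_1),\dots,P(A_n))$ is asymptotically normal if $\rho$ has a second moment. Their Theorem 11 bounds the error in the distribution function by $c_2/\sqrt a$ if $\rho$ has a third moment, with an unspecified dependence of $c_2$ on the sets. This leaves open what the true error is, and on how fine a partition the Gaussian approximation can be used.

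For large $n$, \citet{ZFH} point to the high-dimensional central limit theorem over rectangles. That theory, developed by \citet{CCK} and many others, now covers singular covariance matrices \citep{CCKK}, and \citet{HeCheng} have obtained the optimal rate for bounded summands. These bounds are sharp in the worst case over a class of distributions, but need not be sharp for a given distribution. They also concern sums, whereas $P(A_i)$ is a ratio. For the linear part of the Dirichlet process on $n$ equal sets, optimizing the truncation level in Corollary 1.3 of \citet{HeCheng} gives the order $\sqrt{n(\log n)^3/a}\,\log a$; we shall see that the true error for $P$ has no factor $\log a$. Critical growth rates of the dimension for sums were studied by \citet{Koike}, \citet{DL20,DL25} and \citet{KP}. Bounds that are two-sided for each individual distribution are classical for one-dimensional sums; see \citet{Hall} and \citet{HB}.

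In this paper we define an explicit quantity $\Lambda$ in terms of $\rho$, $a$ and the masses $H(A_i)$, and prove that the error lies between $c\min(1,\Lambda)$ and $C\min(1,\Lambda)$ with absolute constants $c,C>0$. This improves the Berry--Esseen bound of \citet{ZFH} in three ways: only a second moment is assumed, the dependence on all the parameters is determined, and the bound is matched from below for each hNRMI.

Several of our tools are classical. The one-dimensional tail estimates use Cram\'er's tilting together with a separation of the large jumps, as in \citet{Nagaev}. We also use a continuous form of Lindeberg's replacement method, Esseen's smoothing argument, and smooth test functions for a lower bound, in the spirit of \citet{HB}. The main new step is the treatment of the normalization, which makes all the coordinates dependent. We split the effect of replacing one coordinate into two terms. The terms of the first kind are controlled by disjoint events. Those of the second kind are summed in the Fourier domain after conditioning on the extreme coordinates. Neither sum loses a factor depending on $n$ or on the masses.

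Section \ref{sec:model} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:ill} evaluates the error for some particular priors, and Section \ref{sec:disc} lists the questions that remain. All proofs are in the supplementary Section \ref{sec:supp}.

\section{Normalized random measures with independent increments}\label{sec:model}

\subsection{Construction of hNRMIs}

Let $H$ be a non-atomic probability measure on a Polish space $\XX$. Let $\rho$ be a measure on $(0,\infty)$ with infinite total mass and $\int\min(s,1)\rho(ds)<\infty$. For a Poisson random measure $\tilde N$ with mean measure $a\rho(ds)H(dx)$, put
\[
\tilde\mu_a(A)=\int_0^\infty\!\!\int_A s\,\tilde N(ds,dx),\qquad P(A)=\frac{\tilde\mu_a(A)}{\tilde\mu_a(\XX)}.
\]
Then $\tilde\mu_a$ is a completely random measure (CRM), $0<\tilde\mu_a(A)<\infty$ almost surely whenever $H(A)>0$, and $P$ is an hNRMI. We write $\tau_k=\int s^k\rho(ds)$ and assume throughout that $\tau_2<\infty$. Following the notation of \citet{ZFH} for $Q_{H,a}$ and $D_a$, set
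\[
\varepsilon=\frac{\sqrt{\tau_2}}{\tau_1\sqrt a},\qquad Q_{H,a}=\frac{P-H}{\varepsilon},\qquad D_a(A)=\frac{Q_{H,a}(A)}{\sqrt{H(A)(1-H(A))}}.
\]
The $H$-Brownian bridge $\BB$ is the centered Gaussian process with covariance $H(A\cap B)-H(A)H(B)$.

\subsection{Representation on disjoint sets}

Let $A_1,\dots,A_n$ be disjoint measurable sets with masses $p_i=H(A_i)\in(0,1)$, and let $p_*=\min_{1\le i\le n}p_i$. Let $A_0$ be the complement of their union, let $p_0=H(A_0)$, and put $q_i=\sqrt{p_i}$. The index $0$ is omitted if $p_0=0$.

For $p\in(0,1]$, let $\nu_p$ be the image of $ap\,\rho$ under the map $s\mapsto s/\sqrt{ap\tau_2}$, so that $\int y^2\nu_p(dy)=1$. The variables
\[
Y_i=\frac{\tilde\mu_a(A_i)-ap_i\tau_1}{\sqrt{ap_i\tau_2}},\qquad 0\le i\le n,
\]
are independent, have mean $0$ and variance $1$, and satisfy
\begin{equation}\label{eq:LK}
\E e^{\ii\theta Y_i}=\exp\int(e^{\ii\theta y}-1-\ii\theta y)\,\nu_{p_i}(dy).
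\end{equation}
Their laws have no atoms, as is true of every infinitely divisible law with infinite L\'evy measure \citep[Theorem 27.4]{Sato}. With $\bar S=\sum_{i=0}^nq_iY_i$ we have $1+\varepsilon\bar S>0$ and
\begin{equation}\label{eq:rep}
Q_{H,a}(A_i)=\frac{q_iY_i-p_i\bar S}{1+\varepsilon\bar S}.
\end{equation}

\section{Main results}\label{sec:main}

Let $\bD=(D_a(A_i))_{1\le i\le n}$ and $\bZ=(\BB(A_i)/\sqrt{p_i(1-p_i)})_{1\le i\le n}$. We study the two errors
\[
\Delta=\sup_{\mathbf t\in\RR^n}|F_{\bD}(\mathbf t)-F_{\bZ}(\mathbf t)|,\qquad
\DR=\sup_{B\in\mathcal R}|\PP(\bD\in B)-\PP(\bZ\in B)|,
\]
where $F$ denotes a distribution function and $\mathcal R$ is the class of all products of $n$ intervals. We write $\Phi$ for the standard normal distribution function and $\Pb=1-\Phi$. The notation $x\asymp y$ means that $x/y$ lies between two positive absolute constants. A subscript on $\asymp$ shows what the constants may depend on.

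\subsection{Two-sided Berry--Esseen bound}

\begin{definition}
Let $\omega_t(y)=\Pb(t-y)/\Pb(t)$. For $p\in(0,1]$ and $t\ge1$, put
\begin{gather*}
\delta_p=\int y^2\min(1,y)\,\nu_p(dy),\qquad b_p(t)=\int\min(1,ty)^3\,\omega_t(y)\,\nu_p(dy),\\
r_p(t)=b_p(t)+t^2\delta_p.
\end{gather*}
Call $(t_1,\dots,t_n)\in[1,\infty)^n$ \emph{admissible} if $\sum_{i=1}^n\Pb(t_i)\le\Pb(1)$, and define
\[
\Lambda=\inf\Big\{\max_{1\le i\le n}r_{p_i}(t_i):\ (t_1,\dots,t_n)\text{ admissible}\Big\}.
\]
\end{definition}

The function $r_p$ is finite, continuous, strictly increasing and unbounded. It measures the relative error of the normal approximation to the tail of one coordinate, up to the level $t$. The term $b_p(t)$ accounts for the jumps that make this tail heavier. The term $t^2\delta_p$ accounts for the variance carried by rare large jumps, which makes it lighter.

Define $t_n^*$ by $n\Pb(t_n^*)=\Pb(1)$, so that $t_n^*\asymp\sqrt{\log(n+1)}$. If all the masses equal $p$, then $\Lambda=r_p(t_n^*)$.

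\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every hNRMI with $\tau_2<\infty$, every $a>0$ and all disjoint sets $A_1,\dots,A_n$ as above, the following hold.
\begin{itemize}
\item[(i)] (Upper bound) If $p_*\le1/2$, then $\DR\le C\min(1,\Lambda)$.
\item[(ii)] (Lower bound) If $p_*\le1/3$, then $\Delta\ge c\min(1,\Lambda)$.
\end{itemize}
In particular, whenever $n\ge3$,
\[
c\min(1,\Lambda)\le\Delta\le\DR\le C\min(1,\Lambda).
\]
\end{theorem}

Thus, if $\rho$, $a$, $n\ge3$ and the sets vary in any manner, the central limit theorem over rectangles holds if and only if $\Lambda\to0$.

\begin{remark}
The condition in (i) is no restriction: it can fail only if $n=1$, and then one uses $D_a(A)=-D_a(A^c)$. Some condition is needed in (ii), because a set of mass $1/2$ produces no skewness. For the Dirichlet process and $H(A)=1/2$, the density of $D_a(A)$ is proportional to $(1-x^2/a)^{a/2-1}$ on $|x|<\sqrt a$. The error is then $O(1/a)$, while $\Lambda$ has order $a^{-1/2}$.
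\end{remark}

\subsection{A fixed number of sets}

\begin{corollary}\label{cor:fixed}
If $p_*\le1/3$, then
\[
\Delta\asymp_n\delta_{p_*}=\frac1{\tau_2}\int_0^\infty s^2\min\Big(1,\frac{s}{\sqrt{ap_*\tau_2}}\Big)\rho(ds).
\]
Consequently, for fixed $\rho$ and fixed sets, $\Delta\to0$ as $a\to\infty$, and $\Delta=O(a^{-1/2})$ if and only if $\tau_3<\infty$. The error is never $o(a^{-1/2})$.
\end{corollary}

The upper bound in the corollary needs only $p_*\le1/2$, so it contains Theorems 6(i) and 11(ii) of \citet{ZFH}. Their Theorem 11(i) concerns $\langle Q_{H,a},f\rangle=\int f\,dQ_{H,a}$ for one bounded continuous $f$. For completeness we record the corresponding extension, which needs only the classical Berry--Esseen inequality.

\begin{proposition}\label{prop:f}
If $\int f\,dH=0$ and $\int f^2dH=1$, then, with an absolute constant $C$,
\[
\sup_{t\in\RR}|F_{\langle Q_{H,a},f\rangle}(t)-\Phi(t)|\le\frac C{\tau_2}\iint s^2f(x)^2\min\Big(1,\frac{s|f(x)|}{\sqrt{a\tau_2}}\Big)\rho(ds)H(dx).
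\]
\end{proposition}

\begin{remark}
Our proofs do not rely on those of \citet{ZFH}. Their argument for Theorem 11 uses the estimate $\PP(|\varepsilon\bar S|>a^{-1/2})=O(a^{-1/2})$, but by the central limit theorem this probability has a positive limit. The results above show that their stated rate is nevertheless correct for fixed sets and fixed non-degenerate $f$.
\end{remark}

\subsection{A growing number of sets}

Let $p_{(1)}\le\dots\le p_{(n)}$ be the ordered masses, and put
\[
\Upsilon=\max_{1\le k\le n}\frac{(\log(k+1))^{3/2}}{\sqrt{a\,p_{(k)}}}.
\]

\begin{corollary}\label{cor:light}
Fix $\rho$, and consider all $a>0$ and all families with $p_*\le1/3$.
\begin{itemize}
\item[(i)] There is $c_\rho>0$ such that $\Delta\ge c_\rho\min(1,\Upsilon)$.
\item[(ii)] The relation $\Delta\asymp_\rho\min(1,\Upsilon)$ holds if and only if
\begin{equation}\label{eq:linnik}
\int_1^\infty e^{\beta\sqrt s}\rho(ds)<\infty\quad\text{for some }\beta>0.
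\end{equation}
\end{itemize}
\end{corollary}

Condition \eqref{eq:linnik} is the analogue for $\rho$ of Linnik's condition in the theory of moderate deviations \citep{IL}. For power tails a second term appears.

\begin{corollary}\label{cor:power}
Suppose that $\rho((s,\infty))\asymp_\rho s^{-\alpha}$ for $s\ge1$, where $\alpha>2$. Partition $\XX$ into $n\ge3$ sets of equal mass. If $m=a/n\ge2$, then
\[
\Delta\asymp_\rho\min\bigg\{1,\ (\log n)^{3/2}d_\alpha(m)+\Big(\frac{n}{a^{1-2/\alpha}\log n}\Big)^{\alpha/2}\bigg\},
\]
where $d_\alpha(m)$ equals $m^{-1/2}$ for $\alpha>3$, $m^{-1/2}\log m$ for $\alpha=3$, and $m^{1-\alpha/2}$ for $\alpha<3$. If $n=n(a)\ge3$ and $a\to\infty$, then $\Delta\to0$ if and only if $n=o(a^{1-2/\alpha}\log a)$.
\end{corollary}

\section{Illustration}\label{sec:ill}

\begin{example}
The Dirichlet, normalized inverse Gaussian and normalized generalized gamma processes have $\rho(ds)$ proportional to $s^{-1-\sigma}e^{-\theta s}ds$, with $0\le\sigma<1$ and $\theta>0$. They satisfy \eqref{eq:linnik}. Evaluating $\Upsilon$ for three partitions into $n\ge3$ sets gives the following orders, each to be truncated at $1$.
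\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Masses & Order of $\Delta$ and $\DR$ & The error tends to $0$ if and only if\\
\hline
$p_i=1/n$ & $\sqrt{n(\log n)^3/a}$ & $n=o(a/(\log a)^3)$\\
$p_i\propto1/i$ & $\sqrt{n(\log n)^4/a}$ & $n=o(a/(\log a)^4)$\\
$p_i\propto i$ & $n/\sqrt a$ & $n=o(\sqrt a)$\\
\hline
\end{tabular}
\end{center}
In the last case the joint error has the same order as the error for the smallest set alone.
\end{example}

\begin{example}
Under a Dirichlet process prior, suppose that $N_i$ observations fall in the set $A_i$ of a partition with $n\ge3$. The posterior law of $(P(A_i))_{i\le n}$ is Dirichlet with parameters $\alpha_i=ap_i+N_i$. This is also the prior law for the concentration parameter $\sum_j\alpha_j$ and the masses $\alpha_i/\sum_j\alpha_j$. For every sample, the corresponding normal approximation, centered at the posterior mean, therefore has error
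\[
\DR\asymp\min\Big\{1,\ \max_k\frac{(\log(k+1))^{3/2}}{\sqrt{\alpha_{(k)}}}\Big\},
\]
where $\alpha_{(1)}\le\dots\le\alpha_{(n)}$. For approximations of such laws in total variation, see \citet{BG}, \citet{Ouimet} and \citet{Katsevich}.
\end{example}

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} determines the order of the Gaussian approximation error on three or more disjoint sets whenever the standardization $D_a$ is defined. We have not computed numerical values of the constants. When $\tau_2=\infty$ a different standardization is needed, and the theorem does not apply. We have also not treated overlapping sets, general convex regions, or rates on path space. It would be of interest to obtain two-sided bounds in these settings, and for the Pitman--Yor process.

\newpage
\section{Supplementary materials}\label{sec:supp}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, as are the constants in $O(\cdot)$, except in Section \ref{sec:cor}. ``Small'' means below a suitable absolute constant. The variables $G,G_0,G_1,\dots$ are standard normal, independent of each other and of everything else. We write $d_K$ for the Kolmogorov distance and $\delta_*=\delta_{p_*}$.

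\subsection{Preliminary estimates}

From the formula for $\delta_p$ in Corollary \ref{cor:fixed}, which is only a change of variables, we see that $\delta_p\le1$, that $\delta_p$ is non-increasing in $p$, and that $\sqrt p\,\delta_p$ is non-decreasing in $p$. Under the probability measure $y^2\nu_p(dy)$, the mean of $1/y$ is $\sqrt p/\varepsilon$. Since $\min(1,y)\ge(1+1/y)^{-1}$, Jensen's inequality gives
\begin{equation}\label{eq:eps}
\min(1,\varepsilon/\sqrt p)\le2\delta_p.
\end{equation}

The normal hazard rate $\mathsf m=\Phi'/\Pb$ is increasing and satisfies $x_+\le\mathsf m(x)\le1+x_+$. As $\omega_t(y)=\exp\int_{t-y}^t\mathsf m$, the function $\omega_t(y)$ is non-decreasing in $t\in\RR$ for $y\ge0$. Moreover
\begin{equation}\label{eq:omega}
\max(1,e^{ty-y^2/2})\le\omega_t(y)\le\min(e^{2ty},e^{3t^2}),\qquad t\ge1,\ y\ge0.
\end{equation}
Hence, with $C_T$ depending only on $T$,
\begin{equation}\label{eq:rT}
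\delta_p\le r_p(t)\le C_T\delta_p,\qquad1\le t\le T.
\end{equation}
For $x\le x'$ we have $\omega_x\le\omega_{x'}\le\omega_x\Pb(x)/\Pb(x')$. Therefore
\begin{equation}\label{eq:local}
\Pb(x)\asymp\Pb(t)\quad\text{and}\quad b_p(x)\asymp b_p(t)\qquad\text{if }t\ge3,\ |x-t|\le2/t.
\end{equation}
We also need
\begin{equation}\label{eq:cubic}
b_p(x)\le C(x/t)^3b_p(t),\qquad1\le x\le t.
\end{equation}
For $x\ge t/8$ this follows from monotonicity. Let $x<t/8$. The ratio $\omega_x(y)/\omega_t(y)$ decreases in $y$, so by \eqref{eq:omega} it is at most $e^{-t\min(y,1)/4}$. The ratio of the integrands of $b_p(x)$ and $b_p(t)$ is then at most $(x/t)^3$ for $y\le1/t$, at most $(xy)^3e^{-ty/4}$ for $1/t<y\le1$, and at most $e^{-t/4}$ for $y>1$. Each of these is $O((x/t)^3)$.

The next lemma collects standard facts.

\begin{lemma}\label{lem:BE}
Let $X$ have a characteristic function $\varphi$ of the form \eqref{eq:LK}, with a L\'evy measure $\nu$ on $\RR$ such that $\int y^2d\nu=1$. Put $\delta=\int y^2\min(1,|y|)d\nu$ and
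\[
\psi(\theta)=\int\big(e^{\ii\theta y}-1-\ii\theta y+\theta^2y^2/2\big)\nu(dy),
\]
so that $\varphi(\theta)=e^{-\theta^2/2+\psi(\theta)}$.
\begin{itemize}
\item[(i)] We have $|\varphi(\theta)-e^{-\theta^2/2}|\le|\psi(\theta)|\le\delta\theta^2\max(1,|\theta|)$. If $\delta\max(1,|\theta|)\le1/4$, then $|\varphi(\theta)-e^{-\theta^2/2}|\le C\delta\theta^2e^{-\theta^2/8}$.
\item[(ii)] There is $\eta$, independent of $X$, such that $\E\min(1,|\eta|)\le\delta$ and $\E[Xf(X)]=\E f'(X+\eta)$ for every $f$ with a bounded continuous derivative.
\item[(iii)] We have $d_K(X,G)\le C\delta$, and $|\E g(X)-\E g(G)|\le2\delta$ for every $1$-Lipschitz $g$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $\psi$ follows from $|e^{\ii x}-1-\ii x+x^2/2|\le\min(x^2,|x|^3)$. The real parts of $-\theta^2/2$ and $-\theta^2/2+\psi(\theta)$ are at most $0$, and at most $-\theta^2/4$ under the additional condition. This gives (i).

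The identity $\E[Xf(X)]=\int y\,\E[f(X+y)-f(X)]\,\nu(dy)$ is a form of Mecke's formula; see \citet{AH}. It gives (ii), with $\eta$ the product of a uniform variable on $[0,1]$ and an independent variable of law $y^2\nu(dy)$.

Esseen's inequality \citep[XVI.3]{Feller} bounds $d_K(X,G)$ by $\int_{-\Theta}^\Theta|\varphi(\theta)-e^{-\theta^2/2}|\,|\theta|^{-1}d\theta+C/\Theta$. We may assume $\delta\le1/4$, and take $\Theta=1/(4\delta)$. Finally, the equation $f'(x)-xf(x)=g(x)-\E g(G)$ has a solution with $|f'|\le1$ and $|f''|\le2$ \citep[Lemma 2.4]{CGS}. By (ii), $|\E g(X)-\E g(G)|=|\E[f'(X)-f'(X+\eta)]|\le2\delta$.
\end{proof}

\subsection{The tail of one coordinate}

\begin{lemma}\label{lem:tail}
Let $Y$ satisfy \eqref{eq:LK} with the L\'evy measure $\nu_p$, and put $\cE(x)=\PP(Y>x)-\Pb(x)$. There are absolute constants $c_0,\gamma\in(0,1)$ and $t_0$ such that the following hold whenever $t\ge1$ and $r_p(t)\le c_0$.
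\begin{itemize}
\item[(i)] $|\cE(x)|\le Cr_p(t)\,\Pb(|x|\wedge t)$ for all $x\in\RR$.
\item[(ii)] If $t\ge t_0$, there are $\xi\in\{\gamma t,t\}$ and a sign $\varsigma\in\{-1,1\}$ such that $\varsigma\cE(x)\ge c\,r_p(t)\,\Pb(\xi)$ whenever $|x-\xi|\le1/\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the subscript $p$, and write $r=r(t)$ and $h(x)=\Pb(x\wedge t)$. Let $\nu'$ and $\nu''$ be the restrictions of $\nu$ to $(0,1/t]$ and $(1/t,\infty)$. Put
\[
m_1=\int y\,d\nu'',\qquad m_2=\int y^2d\nu'',\qquad m_3=\int y^3d\nu',\qquad\varpi=\int\omega_t\,d\nu''.
\]
Then $t^3m_3\le r$, and the total mass of $\nu''$ satisfies $|\nu''|\le\varpi\le r$. By \eqref{eq:omega}, $t^2y^2\le C\omega_t(y)$ for $y\le1$. Hence $tm_1\le t^2m_2\le Cr$. Write $Y=X+J$, where $J\ge0$ is compound Poisson with intensity $\nu''$ and is independent of $X$.

\medskip\noindent{\bf Step 1: The small jumps.}
We have $\log\E e^{\theta X}=\theta^2/2+\chi(\theta)$, where
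\[
\chi(\theta)=\int\big(e^{\theta y}-1-\theta y-\theta^2y^2/2\big)d\nu'-\theta m_1-\theta^2m_2/2.
\]
For $|\theta|\le t$, the preceding bounds give $\chi=O(r)$, $\chi'=O(r/t)$ and $\chi''=O(r/t^2)$.

Fix $x\in\RR$, and let $\theta=x_+\wedge t$ and $f(z)=e^{-\theta(z-x)}\mathbf 1_{\{z>x\}}$. If $\E_\theta$ is the expectation under the law tilted by $e^{\theta X}$, then
\[
\PP(X>x)=e^{\chi(\theta)}e^{\theta^2/2-\theta x}\,\E_\theta f(X),\qquad\Pb(x)=e^{\theta^2/2-\theta x}\,\E f(G+\theta).
\]
The tilted law has mean $\theta+\chi'(\theta)$, variance $1+\chi''(\theta)$ and L\'evy measure $e^{\theta y}\nu'(dy)$. By Lemma \ref{lem:BE}(iii), it is within Kolmogorov distance $Cm_3$ of the normal law with this mean and variance. The density of that normal law differs from the density of $G+\theta$ by $O(r/t)$, both uniformly and in $L^1$. The function $f$ has total variation at most $2$, is bounded by $1$, and has integral $1/\theta$ if $\theta>0$. Therefore
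\[
|\E_\theta f(X)-\E f(G+\theta)|\le Cm_3+\frac{Cr}{t(1+\theta)}\le\frac{Cr}{t(1+\theta)}.
\]
Also $e^{\theta^2/2-\theta x}\le e^{-\theta^2/2}\le C(1+\theta)h(x)$. The same argument applies to $-X$, and we obtain
\begin{equation}\label{eq:small}
\PP(\pm X>x)=e^{\chi(\pm\theta)}\big\{\Pb(x)+O(r\,h(x)/t)\big\}=\Pb(x)+O(r\,h(x)).
\end{equation}

\medskip\noindent{\bf Step 2: The large jumps.}
We have $h(x-y)\le\omega_t(y)h(x)$ for all $x$ and all $y\ge0$. For $x\le t$ this follows from the monotonicity of $\omega$, and for $x>t$ from $h(x-y)\le h(t-y)$. Put $g(x)=\PP(X>x)$, so that $g\le2h$ by \eqref{eq:small}. In the series
\[
\PP(Y>x)=e^{-|\nu''|}\sum_{k\ge0}\frac1{k!}\int g(x-y_1-\dots-y_k)\,\nu''(dy_1)\cdots\nu''(dy_k),
\]
the $k$th integral is thus at most $2\varpi^kh(x)$. We keep the terms $k=0,1$ and use \eqref{eq:small} inside the integral. This gives
\begin{equation}\label{eq:large}
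\PP(Y>x)=g(x)+\int\big(\Pb(x-y)-\Pb(x)\big)\nu''(dy)+O(r^2h(x)),
\end{equation}
which proves (i) for $x\ge0$. For negative arguments, (i) follows from \eqref{eq:small} and
\[
e^{-|\nu''|}\,\PP(X<-x)\le\PP(Y<-x)\le\PP(X<-x).
\]

\medskip\noindent{\bf Step 3: The sign of the error.}
Take $x=t$ in \eqref{eq:small} and \eqref{eq:large}. We get
\[
\frac{\cE(t)}{\Pb(t)}=\chi(t)+\int(\omega_t-1)\,d\nu''+O(r^2+r/t)=\int k_t\,d\nu+O(r^2+r/t),
\]
where
\[
k_t(y)=\begin{cases}e^{ty}-1-ty-t^2y^2/2,&y\le1/t,\\ \omega_t(y)-1-ty-t^2y^2/2,&y>1/t.\end{cases}
\]
Let $t\ge10$, and let $B(y)=\min(1,ty)^3\omega_t(y)$ be the integrand of $b(t)$.

For $y\le1$ we have $t^2y^3\le CB(y)$ and $k_t(y)\asymp B(y)$. The last relation is clear for $y\le1/t$. For $1/t<y\le1$ it follows from $\omega_t(y)\ge e^{0.95ty}$ and the inequality $(1+z+z^2/2)e^{-0.95z}\le0.97$, valid for $z\ge1$. For $y>1$ we have $B(y)-k_t(y)\asymp t^2y^2$.

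Since $r=b(t)+t^2\delta$, the remainder $O(r^2+r/t)$ can be absorbed when $r$ and $1/t$ are small. We conclude that
\begin{equation}\label{eq:two}
c\,b(t)-Ct^2\delta\le\cE(t)/\Pb(t)\le Cb(t)-c\,t^2\delta
\end{equation}
whenever $r(t)$ and $1/t$ are small.

To prove (ii), we apply \eqref{eq:two} at the point $x$ in place of $t$. By \eqref{eq:local} and the monotonicity of $r$, this is allowed once $c_0$ is small and $\gamma t_0$ is large. Fix a large absolute constant $C_1$.

If $b(t)\ge C_1t^2\delta$, take $\xi=t$. The left inequality in \eqref{eq:two}, together with \eqref{eq:local}, gives $\cE(x)\ge c\,r(t)\Pb(\xi)$.

Otherwise $r(t)\le(C_1+1)t^2\delta$, and we take $\xi=\gamma t$. The right inequality in \eqref{eq:two}, together with \eqref{eq:cubic}, gives
\[
\cE(x)/\Pb(x)\le(CC_1\gamma^3-c\gamma^2)\,t^2\delta.
\]
For a small absolute $\gamma$ the right side is at most $-c\,r(t)$, and \eqref{eq:local} completes the proof.
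\end{proof}

\subsection{An interpolation formula}\label{sec:interp}

In this subsection we assume $\delta_*<1/2$. By \eqref{eq:eps} and $np_*\le1$,
\begin{equation}\label{eq:epsn}
\varepsilon\sqrt n\le\varepsilon/\sqrt{p_*}\le2\delta_*.
\end{equation}
Let $0<x_i'\le x_i<1$, and put $h_i=(x_i-p_i)/\varepsilon$ and $h_i'=(x_i'-p_i)/\varepsilon$. By \eqref{eq:rep}, the event that $x_i'\le P(A_i)\le x_i$ for all $i\ge1$ is the event $(Y_0,\dots,Y_n)\in E$, where
\[
E=\Big\{y:\ h_i'+x_i'\sum_{k=0}^nq_ky_k\le q_iy_i\le h_i+x_i\sum_{k=0}^nq_ky_k,\quad1\le i\le n\Big\}.
\]
We call these inequalities the lower and the upper constraints. Everything in this subsection remains valid if all the lower constraints are dropped.

\medskip\noindent{\bf Two reductions.}
The set $E$ is convex, so its one-dimensional sections are intervals. By Lemma \ref{lem:BE}(iii), whatever the laws of the other independent coordinates,
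\begin{equation}\label{eq:swap}
\text{replacing $Y_j$ by $G_j$ changes the probability of $E$ by at most $C\delta_{p_j}$.}
\end{equation}

Next, let $\bar G=\sum_{k=0}^nq_kG_k$ and $B_i=q_iG_i-p_i\bar G$. The vector $B$ has the law of $(\BB(A_i))_{1\le i\le n}$ and is independent of $V=1+\varepsilon\bar G$. The event $(G_0,\dots,G_n)\in E$ says that $h_i'V\le B_i\le h_iV$ for all $i$. For $|v-1|\le1/2$, the relative entropy of $B/v$ with respect to $B$ is at most $\frac n2(v^{-2}-1+2\log v)\le Cn(v-1)^2$. By Pinsker's inequality their total variation distance is at most $C\sqrt n\,|v-1|$. Since $\E|V-1|\le\varepsilon$, it follows from \eqref{eq:epsn} that
\begin{equation}\label{eq:gauss}
\big|\PP((G_0,\dots,G_n)\in E)-\PP(h_i'\le\BB(A_i)\le h_i\text{ for all }i)\big|\le C\delta_*.
\end{equation}

\medskip\noindent{\bf The interpolation.}
Let $n\ge2$. For $u\in[0,1]$, let $W_1,\dots,W_n$ be independent, where $W_j$ has the mixture law $u\mathcal L(Y_j)+(1-u)\mathcal L(G)$. Put
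\[
S=\sum_{i=1}^nq_iW_i,\qquad M=\max_i\frac{q_iW_i-h_i}{x_i},\qquad M'=\max_i\frac{h_i'-q_iW_i}{x_i'},
\]
and let $S_j,M_j,M_j'$ be the same expressions with the index $j$ omitted. Define
\[
F_u(z,z')=\PP(M-S\le z,\ M'+S\le z').
\]
The event here says that $h_i'+x_i'(S-z')\le q_iW_i\le h_i+x_i(S+z)$ for all $i$. For $z=-z'=q_0y_0$ it is the event $(y_0,W_1,\dots,W_n)\in E$.

Fix all the coordinates except the $j$th. The constraints with $i\ne j$ then say that $L_j\le W_j\le L_j'$, and those with $i=j$ say that $U_j'\le W_j\le U_j$, where
\begin{align*}
L_j&=\frac{M_j-S_j-z}{q_j},&U_j&=\frac{h_j+x_j(S_j+z)}{q_j(1-x_j)},\\
L_j'&=\frac{z'-M_j'-S_j}{q_j},&U_j'&=\frac{h_j'+x_j'(S_j-z')}{q_j(1-x_j')}.
\end{align*}
The unprimed quantities come from the upper constraints. Let $\sigma_j$ be the signed measure $\mathcal L(Y_j)-\mathcal L(G)$. Differentiating the polynomial $u\mapsto F_u(z,z')$ gives
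\begin{equation}\label{eq:interp}
F_1(z,z')-F_0(z,z')=\int_0^1\sum_{j=1}^n\E\,\sigma_j\big([L_j,L_j']\cap[U_j',U_j]\big)\,du,
\end{equation}
where an interval with reversed endpoints is empty.

On the event $W_j>L_j\vee U_j$, the $j$th upper constraint fails and all the other upper constraints hold. Hence
\begin{equation}\label{eq:disjoint}
\text{the events }\{W_j>L_j\vee U_j\},\quad1\le j\le n,\quad\text{are pairwise disjoint.}
\end{equation}
The same is true of the events $\{W_j<L_j'\wedge U_j'\}$.

\medskip\noindent{\bf Two bounds for $\sigma_j$.}
Suppose that $r_{p_j}(t_j)\le\lambda$ with $\lambda$ small, and let $w_j\ge\Pb(t_j)$. Write $\cE_j(x)=\sigma_j((x,\infty))$. Lemma \ref{lem:tail}(i) gives $|\cE_j(x)|\le C\lambda(\Pb(x)+w_j)$. As $\PP(W_j>x)=\Pb(x)+u\cE_j(x)$, we obtain
\begin{equation}\label{eq:rel}
\PP(W_j>x)+w_j\asymp\Pb(x)+w_j,\qquad|\sigma_j(I)|\le C\lambda\big(\PP(W_j>x)+w_j\big)
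\end{equation}
for every $x\in\RR$ and every interval $I\subset[x,\infty)$. In the same way, $|\sigma_j(I)|\le C\lambda(\PP(W_j<x)+w_j)$ for every interval $I\subset(-\infty,x]$.

Let $\varphi_j$ be the characteristic function of $Y_j$. If $f'$ and its Fourier transform $\widehat{f'}$ are integrable, then Fourier inversion gives
\begin{equation}\label{eq:fourier}
\int f(s+q_jy)\,\sigma_j(dy)=\frac1{2\pi}\int\widehat{f'}(\theta)\,e^{\ii\theta s}\,\frac{\varphi_j(q_j\theta)-e^{-p_j\theta^2/2}}{\ii\theta}\,d\theta.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}(i)}

\begin{proof}
Fix an admissible $(t_i)$, and put $\lambda=\max_ir_{p_i}(t_i)$ and $w_i=\Pb(t_i)$. Then $\delta_*\le\lambda$ and $\sum_iw_i\le1$. We must show that $\DR\le C\lambda$, and we may assume that $\lambda$ is small. It is enough to prove that
\begin{equation}\label{eq:goal}
|\PP((Y_0,\dots,Y_n)\in E)-\PP((G_0,\dots,G_n)\in E)|\le C\lambda.
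\end{equation}
Indeed, \eqref{eq:goal} and \eqref{eq:gauss} compare the vectors $(P(A_i))_i$ and $(p_i+\varepsilon\BB(A_i))_i$ on closed rectangles in $(0,1)^n$, and hence on all rectangles in $(0,1)^n$ by monotone limits. The first vector lies in this cube almost surely. So the second lies outside it with probability at most $C\lambda$, and the comparison extends to all rectangles.

If $n=1$, then $p_0\ge p_1$, and \eqref{eq:goal} follows from two applications of \eqref{eq:swap}. Let $n\ge2$, and label the sets so that $q_1\ge q_2\ge\dots\ge q_n$. By \eqref{eq:swap} we may replace $Y_1$ by a standard normal variable. From now on, therefore, $\sigma_1=0$. Put $\Theta=c_1/(q_2\lambda)$, where $c_1$ is a small absolute constant.

\medskip\noindent{\bf Step 1: Removing the constraints with $i=j$.}
The set $[L_j,L_j']\setminus[U_j',U_j]$ is the disjoint union of an interval contained in $[L_j\vee U_j,\infty)$ and an interval contained in $(-\infty,L_j'\wedge U_j']$. The endpoints are independent of $W_j$. By \eqref{eq:rel}, \eqref{eq:disjoint} and their mirror images,
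\begin{multline*}
\sum_j\E\big|\sigma_j([L_j,L_j']\setminus[U_j',U_j])\big|\\
\le C\lambda\sum_j\big\{\PP(W_j>L_j\vee U_j)+\PP(W_j<L_j'\wedge U_j')+w_j\big\}\le C\lambda.
\end{multline*}
Write $\Gamma=F_1-F_0$. By \eqref{eq:interp}, uniformly in $(z,z')$,
\begin{equation}\label{eq:step1}
\Gamma(z,z')=\int_0^1\sum_{j=2}^n\E\,\sigma_j([L_j,L_j'])\,du+O(\lambda).
\end{equation}

\medskip\noindent{\bf Step 2: Conditioning on the extreme coordinates.}
The maxima $M_j$ and $M_j'$ are each attained at an almost surely unique index. Let $\mathcal G_j$ be generated by these indices and the values of $W$ at them. We claim that
\begin{equation}\label{eq:decay}
\E\big|\E[e^{\ii\theta S_j}\mid\mathcal G_j]\big|\le Ce^{-c\Psi(\theta)}\quad\text{for }|\theta|\le2\Theta,\qquad\text{where }\Psi(\theta)=\sum_{i=1}^n\big(1-e^{-p_i\theta^2/8}\big).
\end{equation}

First let $I\supset[-1,1]$ be a fixed interval, let $v=q_i\theta$, and let $\tilde W_i$ be an independent copy of $W_i$. Then
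\[
1-\big|\E[e^{\ii vW_i}\mid W_i\in I]\big|^2\ge\E\big[1-\cos v(W_i-\tilde W_i);\ |W_i|\le1,\ |\tilde W_i|\le1\big].
\]
For standard normal variables the right side is at least $c\min(1,v^2)$. In each variable, the integrand has total variation at most $C\min(1,v^2)\max(1,|v|)$. The product $d_K(W_i,G)\max(1,|v|)$ is zero for $i=1$, and is at most $C\max(\lambda,c_1)$ for $i\ge2$. Since $\lambda$ and $c_1$ are small, there is an absolute $c_2\in(0,0.01)$ such that
\begin{equation}\label{eq:onecf}
\big|\E[e^{\ii q_i\theta W_i}\mid W_i\in I]\big|\le\exp\{-c_2\min(1,p_i\theta^2)\}.
\end{equation}

Given $\mathcal G_j$, the variables $W_i$ with $i$ different from $j$ and from the maximizing indices are independent. Each has its original law conditioned on the interval
\[
I_i=\{y:\ h_i'-x_i'M_j'<q_iy<h_i+x_iM_j\}.
\]
This interval contains $[-1,1]$ unless $M_j\le(q_i-h_i)/x_i$ or $M_j'\le(q_i+h_i')/x_i'$. Let $N$ and $N'$ be the numbers of indices $i\ne j$ that satisfy the first and the second of these inequalities.

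If $N\ge k$, then the first inequality holds for the $k$ indices $i\ne j$ with the largest values of $(q_i-h_i)/x_i$, ties being broken in a fixed way. This set of indices is deterministic. For each of them the inequality forces $W_i\le1$, by the definition of $M_j$. As $\PP(W_i\le1)\le\Phi(1)+C\lambda\le0.9$, we get $\PP(N\ge k)\le0.9^k$. The same bound holds for $N'$. By the Cauchy--Schwarz inequality, $\E e^{c_2(N+N')}\le C$.

By \eqref{eq:onecf},
\[
\big|\E[e^{\ii\theta S_j}\mid\mathcal G_j]\big|\le\exp\Big\{c_2(3+N+N')-c_2\sum_{i=1}^n\min(1,p_i\theta^2)\Big\}.
\]
Taking expectations proves \eqref{eq:decay}.

\medskip\noindent{\bf Step 3: Summation in the Fourier domain.}
Let $\zeta,\zeta'$ be independent of each other and of everything else, with density $(1-\cos\Theta x)/(\pi\Theta x^2)$ and distribution function $K$. Their characteristic function vanishes outside $[-\Theta,\Theta]$. Replace $(z,z')$ by $(z-\zeta,z'-\zeta')$ in \eqref{eq:step1} and average. The $j$th term becomes
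\[
\E\int f_j(S_j+q_jy)\,\sigma_j(dy),\qquad f_j(s)=K(z-M_j+s)\,K(z'-M_j'-s).
\]
The function $f_j$ is $\mathcal G_j$-measurable and $\int|f_j'|\le2$. Both of its factors have spectrum in $[-\Theta,\Theta]$, so $\widehat{f_j'}$ vanishes outside $[-2\Theta,2\Theta]$.

Apply \eqref{eq:fourier} and condition on $\mathcal G_j$. For $j\ge2$ and $|\theta|\le2\Theta$, the second bound of Lemma \ref{lem:BE}(i) applies to $\varphi_j(q_j\theta)$. Together with \eqref{eq:decay}, it bounds the sum of the absolute values of the terms by
\[
C\lambda\int_0^\infty e^{-c\Psi(\theta)}\sum_{j=1}^np_j\theta e^{-p_j\theta^2/8}\,d\theta=4C\lambda\int_0^\infty e^{-c\Psi(\theta)}\Psi'(\theta)\,d\theta\le\frac{4C\lambda}{c}.
\]
We have shown that
\begin{equation}\label{eq:smoothed}
\sup_{z,z'}|\E\,\Gamma(z-\zeta,z'-\zeta')|\le C\lambda.
\end{equation}

\medskip\noindent{\bf Step 4: Removing the smoothing.}
Consider $u=0$, when all the $W_i$ are normal. The variable $M-S$ always equals $M_1-S$ or $M_2-S$. Since $M_i$ does not involve $W_i$, the density of $M_i-S$ is at most $1/(\sqrt{2\pi}q_i)$. So $M-S$ has density at most $1/q_2$, and so does $M'+S$. Hence $F_0$ is $(1/q_2)$-Lipschitz in each argument.

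Let $d=\sup|\Gamma|$ and $\eta=12/\Theta$, so that $\PP(|\zeta|\vee|\zeta'|>\eta)\le1/4$. Suppose that $\Gamma(z,z')\ge0$. As $F_1$ is non-decreasing in each argument,
\[
\E\,\Gamma(z+\eta-\zeta,z'+\eta-\zeta')\ge\tfrac34\Gamma(z,z')-4\eta/q_2-\tfrac14d.
\]
If $\Gamma(z,z')<0$, shifting by $-\eta$ gives the symmetric inequality. By \eqref{eq:smoothed}, $d/2\le C\lambda+4\eta/q_2$. Since $\eta/q_2=12\lambda/c_1$, we get $d\le C\lambda$.

\medskip\noindent{\bf Step 5: The set $A_0$.}
We now have
\[
\PP((Y_0,\dots,Y_n)\in E)=\E F_1(q_0Y_0,-q_0Y_0)=\E F_0(q_0Y_0,-q_0Y_0)+O(\lambda),
\]
and it remains to replace $Y_0$ by $G_0$ on the right. If $p_0\ge p_*$, this costs $O(\lambda)$ by \eqref{eq:swap}. If $0<p_0<p_*$, we use the Lipschitz bound of Step 4 and Lemma \ref{lem:BE}(iii). The cost is then at most $4q_0\delta_{p_0}/q_2\le4\sqrt{p_*}\,\delta_*/q_2\le4\lambda$. This proves \eqref{eq:goal}.
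\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Passing to a subfamily of the sets does not increase $\Delta$, as one sees by letting some coordinates of $\mathbf t$ tend to $+\infty$. We first use a single set.

\begin{lemma}\label{lem:one}
If $p_*\le1/3$, then $\Delta\ge c\,\delta_*$.
\end{lemma}

\begin{proof}
We may assume that $n=1$. Write $p=p_1\le1/3$ and $\delta=\delta_p$. By \eqref{eq:rep},
\[
D:=D_a(A_1)=\frac{R}{1+\varepsilon\bar S},\qquad R=\sqrt{1-p}\,Y_1-\sqrt p\,Y_0.
\]
Let $k=p/(1-p)\le1/2$ and $g(x)=e^{\ii x}-1-\ii x+x^2/2$, and put $g_k(x)=g(x)+g(-kx)/k$. Then $\E e^{\ii\theta R}=e^{-\theta^2/2+\psi(\theta)}$, where
\[
\psi(\theta)=\int g_k\big(\theta\sqrt{1-p}\,y\big)\,\nu_p(dy).
\]
Since $\operatorname{Re}g\ge0$, we have for $x>0$
\[
\operatorname{Re}g_k(x)-\operatorname{Im}g_k(x)\ge\Big(\cos x-1+\frac{x^2}2\Big)+\frac{\sin kx}{k}-\sin x.
\]
For $x\le\pi$ the right side is at least $2\sin(x/2)-\sin x\ge cx^3$. For $x>\pi$ it is at least $x^2/2-1-\sqrt2-x/\pi\ge cx^2$. Thus
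\begin{equation}\label{eq:psi}
\operatorname{Re}\psi(\theta)-\operatorname{Im}\psi(\theta)\ge c\delta\quad\text{and}\quad|\psi(\theta)|\le C\delta,\qquad1\le\theta\le2.
\end{equation}
Fix once and for all a smooth probability density $\vartheta$ supported in $[1,2]$. Let $f(x)=\int e^{\ii\theta x}\vartheta(\theta)d\theta$, which is a Schwartz function. By \eqref{eq:psi},
\[
|\E f(R)-\E f(G)|=\Big|\int e^{-\theta^2/2}(e^{\psi(\theta)}-1)\vartheta(\theta)d\theta\Big|\ge c\delta-C\delta^2.
\]

Next we compare $D$ with $R$. Put $f_1(x)=xf'(x)$. For all $x\in\RR$ and $s>-1$,
\[
|f(x/(1+s))-f(x)+sf_1(x)|\le Cs^2.
\]
This follows from Taylor's formula for $|s|\le1/2$, and from the boundedness of $f$ and $f_1$ otherwise. Lemma \ref{lem:BE}(ii), applied to $Y_1$ and to $Y_0$, gives
\[
\E[\bar Sf_1(R)]=\sqrt{p(1-p)}\;\E\big[f_1'(R+\sqrt{1-p}\,\eta_1)-f_1'(R-\sqrt p\,\eta_0)\big]=O(\delta_p+\delta_{1-p})=O(\delta).
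\]
Hence $|\E f(D)-\E f(R)|\le C(\varepsilon\delta+\varepsilon^2)$. If $\delta<1/2$, this is $O(\delta^2)$ by \eqref{eq:eps}. Since $|\E f(D)-\E f(G)|\le\Delta\int|f'|$, we get $\Delta\ge c\delta-C\delta^2$. This proves the lemma when $\delta$ is small.

It remains to show that $\Delta$ is bounded away from $0$ when $\delta$ is. Consider any sequence of parameters $(\rho,a,p)$ with $p\le1/3$ along which $\Delta\to0$. Since $P(A_1)>0$, we have $D>-1/\varepsilon$, and so $\Delta\ge\Phi(-1/\varepsilon)$. Thus $\varepsilon\to0$, and $R=D(1+\varepsilon\bar S)$ converges in law to $G$. It follows that $\operatorname{Re}\psi(1)\to0$. By Jensen's inequality,
\[
\operatorname{Re}\psi(1)\ge c\int y^2\min(1,y)^2\,\nu_p(dy)\ge c\delta^2,
\]
so $\delta\to0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\lambda=\min(\Lambda/2,c_3)$, where the absolute constant $c_3<1/2$ is small enough for Lemma \ref{lem:tail} and \eqref{eq:rel}. We show that $\lambda\le C\Delta$. The proof uses a small constant $\kappa\le1/80$, to be fixed at the end, and a large $T\ge t_0$ depending only on $\kappa$. In Steps 1--3 the constants $c,C$ do not depend on $\kappa$ or $T$.

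If $r_{p_i}(T)\ge\lambda$ for some $i$, then $\lambda\le C_T\delta_*$ by \eqref{eq:rT}, and Lemma \ref{lem:one} finishes the proof. Otherwise $\delta_*<\lambda$, and there are $t_i>T$ with $r_{p_i}(t_i)=\lambda$ for every $i$.

\medskip\noindent{\bf Step 1: Selecting sets whose errors have the same sign.}
Since $\lambda<\Lambda$, the vector $(t_i)$ is not admissible. So $\sum_i\Pb(t_i)>\Pb(1)>0.15$. Discard the indices with $\Pb(t_i)<p_i/20$. The sum over the remaining indices exceeds $0.1$.

For each remaining index, Lemma \ref{lem:tail}(ii) supplies a point $\xi_i\in[\gamma T,t_i]$ and a sign. Put $w_i=\Pb(\xi_i)\ge\Pb(t_i)$. For one of the two signs, say $\varsigma$, the corresponding $w_i$ have sum greater than $0.05$. If $T$ is large, every $w_i$ is at most $\kappa/2$. We can therefore choose a subfamily of at least two sets, all with the sign $\varsigma$, such that
\[
\kappa\le\sum_iw_i\le2\kappa,\qquad p_i\le20w_i.
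\]
We relabel this subfamily as $A_1,\dots,A_n$ and apply Section \ref{sec:interp} to it, with the upper constraints only. The new complement $A_0$ has mass $p_0\ge1-40\kappa\ge1/2$. The symbols $\Delta$ and $\delta_*$ keep their values for the original family, so $\delta_{p_i}\le\delta_*$ for $0\le i\le n$.

Choose
\[
x_i=\frac{p_i+\varepsilon q_i\xi_i}{1+\varepsilon q_i\xi_i}\in(0,1),\qquad\text{so that}\quad h_i=q_i\xi_i(1-x_i).
\]
By \eqref{eq:epsn} we have $\varepsilon\le q_i$, and hence $x_i/(1-x_i)\le4p_i\xi_i$. Recall that $p_i\le20\Pb(\xi_i)$ and $\xi_i\ge\gamma T$. If $T$ is large enough in terms of $\kappa$, it follows that
\begin{equation}\label{eq:window}
\Big|\frac{h_i+x_is}{q_i(1-x_i)}-\xi_i\Big|\le\frac1{\xi_i}\quad\text{and}\quad\frac{h_i+x_is}{q_i}\ge\xi_i-\frac2{\xi_i}\qquad\text{for }|s|\le1/\kappa.
\end{equation}

\medskip\noindent{\bf Step 2: Isolating the main term.}
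Take $z=q_0G_0$ and put $V_j=L_j\vee U_j$. We have $\sigma_j([L_j,U_j])=\cE_j(L_j)-\cE_j(V_j)$. So the one-sided form of \eqref{eq:interp} reads
\begin{equation}\label{eq:onesided}
\E[F_1(z)-F_0(z)]=\int_0^1\sum_j\big\{\E\,\cE_j(L_j)-\E\,\cE_j(V_j)\big\}\,du.
\end{equation}
By \eqref{eq:swap} for the index $0$ and by \eqref{eq:gauss}, the left side is at most $\Delta+C\delta_*$ in absolute value.

Averaging $\cE_j(L_j)$ over $G_0$ gives $\int f(S_j+q_jy)\sigma_j(dy)$ with $f(s)=\Phi((s-M_j)/q_0)$. Here $|\widehat{f'}(\theta)|\le e^{-\theta^2/4}$, because $p_0\ge1/2$. By \eqref{eq:fourier} and the first bound of Lemma \ref{lem:BE}(i), $|\E\,\cE_j(L_j)|\le Cp_j\delta_*$. Hence \eqref{eq:onesided} and Lemma \ref{lem:one} give
\begin{equation}\label{eq:mainterm}
\Big|\int_0^1\sum_j\E\,\cE_j(V_j)\,du\Big|\le\Delta+C\delta_*\le C\Delta.
\end{equation}

\medskip\noindent{\bf Step 3: Bounding the main term from below.}
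Fix $u$ and let $\Omega_j=\{|S_j+z|\le1/\kappa\}$. The variables $S+z$ and $W_j$ have mean $0$ and variance $1$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\PP\Big(\bigcup_j\Omega_j^c\Big)\le\PP\Big(|S+z|>\frac1{2\kappa}\Big)+\sum_j\PP\Big(q_j|W_j|>\frac1{2\kappa}\Big)\le8\kappa^2.
\end{equation}
We split $\E\,\cE_j(V_j)$ over three events.

First, the pair $(V_j,\Omega_j)$ is independent of $W_j$. So \eqref{eq:rel}, \eqref{eq:disjoint} and \eqref{eq:cheb} give
\[
\sum_j\E\big[|\cE_j(V_j)|;\Omega_j^c\big]\le C\lambda\sum_j\big\{\PP(W_j>V_j,\ \Omega_j^c)+w_j\PP(\Omega_j^c)\big\}\le C\lambda\kappa^2.
\]

Second, consider $\Omega_j\cap\{L_j>U_j\}$. On this event $V_j\ge\xi_j-1/\xi_j$ by \eqref{eq:window}, so $|\cE_j(V_j)|\le C\lambda w_j$ by \eqref{eq:rel} and \eqref{eq:local}. On this event we also have $L_j>0$, that is, $M_j>S_j+z$. By \eqref{eq:window}, some $W_i$ then exceeds $\xi_i-2/\xi_i$. By \eqref{eq:rel} and \eqref{eq:local}, the event has probability at most $C\sum_iw_i\le C\kappa$. These events contribute at most $C\lambda\kappa^2$ in total.

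Third, the event $\Omega_j\cap\{L_j\le U_j\}$ has probability at least $1-C\kappa$. On it $V_j=U_j$ and $|U_j-\xi_j|\le1/\xi_j$. So $\varsigma\cE_j(V_j)\ge c\lambda w_j$ by Lemma \ref{lem:tail}(ii).

Adding the three parts, we obtain for every $u\in[0,1]$
\[
\varsigma\sum_j\E\,\cE_j(V_j)\ge\lambda(c\kappa-C\kappa^2).
\]
Now fix $\kappa$ so small that the right side is at least $c\kappa\lambda/2$. This also fixes $T$, and both are absolute constants. Then \eqref{eq:mainterm} gives $\lambda\le C\Delta$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:fixed}, \ref{cor:light} and \ref{cor:power}}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The vector $(t_n^*,\dots,t_n^*)$ is admissible, so $\delta_*\le\Lambda\le C_{t_n^*}\delta_*$ by \eqref{eq:rT}. As $\delta_*\le1$, Theorem \ref{thm:main} gives the first claim. As $a\to\infty$, we have $\delta_*\to0$ by dominated convergence. By monotone convergence, $\sqrt a\,\delta_*$ increases to $\tau_3/(\tau_2^{3/2}\sqrt{p_*})\in(0,\infty]$.
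\end{proof}

In the next two proofs the constants may depend on $\rho$. We write $\ell=\sqrt{ap\tau_2}$.

\begin{proof}[Proof of Corollary \ref{cor:light}]
(i) Fix $s_0>0$ with $\rho([s_0,\infty))>0$. Then $b_p(t)\ge c\ell^2\min(1,ts_0/\ell)^3$. This is at least $ct^3/\ell$ if $\ell\ge ts_0$, and at least $c$ if $s_0\le\ell<ts_0$. If $\ell<s_0$, then $\delta_p\ge c$. In all cases
\[
r_p(t)\ge c\min(1,t^3/\sqrt{ap}).
\]
For an admissible $(t_i)$, at least one of the $k$ sets of smallest mass has $t_i\ge t_k^*$. Hence $\Lambda\ge c\min(1,\Upsilon)$, and Theorem \ref{thm:main}(ii) applies.

(ii) Assume \eqref{eq:linnik}. By \eqref{eq:omega}, $\omega_t(y)\le\exp\sqrt{6t^3y}$. If $t^3/\ell\le\beta^2/24$, it follows that
\[
r_p(t)\le\frac{t^3}{\ell\tau_2}\int s^3e^{\beta\sqrt s/2}\rho(ds)+\frac{t^2\tau_3}{\ell\tau_2}\le\frac{Ct^3}{\ell}.
\]
To the set of mass $p_{(k)}$ assign the level $t^*_{k(k+1)}\asymp\sqrt{\log(k+1)}$. These levels are admissible, since $\sum_k1/(k(k+1))\le1$. So $\Lambda\le C\Upsilon$ whenever $\Upsilon$ is below a constant depending on $\rho$. For larger $\Upsilon$ we use $\Delta\le1$. With (i), this proves $\Delta\asymp_\rho\min(1,\Upsilon)$.

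Conversely, suppose that $\Delta\le C\Upsilon$ always holds. Take a partition into $n\ge3$ sets of mass $p=1/n$, put $t=t_n^*$, and choose $a$ so that $\ell=C_2t^3$. Then $\Upsilon\le C/C_2$. If $C_2$ is large, independently of $n$, Theorem \ref{thm:main}(ii) forces $r_p(t)=\Lambda<1$. For $y\ge t$ the integrand of $b_p(t)$ is at least $1/(2\Pb(t))$. Hence
\[
ap\,\rho([C_2t^4,\infty))=\nu_p([t,\infty))\le2\Pb(t)\le2e^{-t^2/2}.
\]
Here $ap=\ell^2/\tau_2$ is bounded below, $t_n^*\to\infty$, and $t_{n+1}^*/t_n^*$ is bounded. So $\rho([s,\infty))\le Ce^{-c\sqrt s}$ for all large $s$, which gives \eqref{eq:linnik}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Let $p=1/n$ and $t=t_n^*$, so that $\Lambda=r_p(t)$. Let $m\ge2$. We have $\nu_p((y,\infty))\le Cm^{1-\alpha/2}y^{-\alpha}$ for all $y>0$; for small arguments this uses $\rho((s,\infty))\le\tau_2s^{-2}$. The reverse inequality holds for $y\ge1$, with another constant. Therefore
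\[
\int_{y>1/t}\Pb(t-y)\,\nu_p(dy)=\E\,\nu_p\big((\max(1/t,t-G),\infty)\big)\asymp_\rho m^{1-\alpha/2}t^{-\alpha}.
\]
For the lower bound, restrict to $G\ge0$. For the upper bound, split at $G=t/2$ and use $t^\alpha\Pb(t/2)\le Ct^{-\alpha}$. So the part of $b_p(t)$ coming from $y>1/t$ has the order $nm^{1-\alpha/2}t^{-\alpha}$.

The remaining part of $b_p(t)$ is $t^3\int_{y\le1/t}y^3d\nu_p$. It is at most $t^3\delta_p$, and falls short of $t^3\delta_p$ by at most
\[
t^3\int_{y>1/t}y^2d\nu_p\le Ct^{1+\alpha}m^{1-\alpha/2}\le Cnm^{1-\alpha/2}t^{-\alpha}.
\]
Thus $\Lambda\asymp_\rho t^3\delta_p+nm^{1-\alpha/2}t^{-\alpha}$. Integration by parts gives $\delta_p\asymp_\rho d_\alpha(m)$, and the stated formula follows from Theorem \ref{thm:main}.

If $m<2$, then $\Delta\ge c\delta_p\ge c$, so convergence requires $m\ge2$ eventually. The second term of the formula tends to $0$ if and only if $n/\log n=o(a^{1-2/\alpha})$, which is equivalent to $n=o(a^{1-2/\alpha}\log a)$. In that range $m$ grows at least like a positive power of $a$, so the first term also tends to $0$.
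\end{proof}

\subsection{Proof of Proposition \ref{prop:f}}

\begin{proof}
Write the right side of the claimed inequality as $C\delta(f)$. For $t\in\RR$ let $f_t=(f-\varepsilon t)/\sqrt{1+\varepsilon^2t^2}$. The event $\langle Q_{H,a},f\rangle\le t$ is the event $\int f_t\,d\tilde\mu_a\le0$. The variable $\int f_t\,d\tilde\mu_a/\sqrt{a\tau_2}$ is infinitely divisible, with mean $-t/\sqrt{1+\varepsilon^2t^2}$ and variance $1$. By Lemma \ref{lem:BE}(iii),
\[
\big|F_{\langle Q_{H,a},f\rangle}(t)-\Phi\big(t/\sqrt{1+\varepsilon^2t^2}\big)\big|\le C\delta(f_t).
\]
Since $|f_t|\le2\max(|f|,1)$, we have $\delta(f_t)\le8(\delta(f)+\delta_1)$, where $\delta_1$ is $\delta_p$ at $p=1$. Since $\int_{|f|\ge1/2}f^2dH\ge3/4$, we have $\delta_1\le3\delta(f)$. Finally, considering $|t|\le1/\varepsilon$ and $|t|>1/\varepsilon$ separately gives
\[
\big|\Phi\big(t/\sqrt{1+\varepsilon^2t^2}\big)-\Phi(t)\big|\le C\min(1,\varepsilon^2),
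\]
and this is at most $C\delta_1$ by \eqref{eq:eps}.
\end{proof}

\end{document}
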